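# Recycled importance sampling for jump processes with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brownian drift or the jump intensity of an importance sampler can be tuned by minimizing an empirical second moment. We ask how many parameters can be tuned when the same $n$ samples are then reused in the Monte Carlo estimator. With $d=o(n)$ drifts, the error is $O(\sqrt{d/n})$ in probability for all measurable events whose probability is bounded below. This rate is optimal: however slowly $d$ grows, one fixed event makes the central limit theorem fail. With $p=o(n^{2/3})$ intensities of order $1/p$, and Poisson samples recycled by thinning and superposition, the estimator is shifted downwards by an explicit term of exact order $p/n$. This holds for all nonnegative measurable payoffs satisfying a growth condition and a non-degeneracy condition. In that setting, the optimal central limit theorem holds if and only if $p=o(\sqrt n)$.

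## 1 Introduction

Path dependent options in jump diffusion models are usually priced by Monte Carlo. To reduce the variance, Badouraly Kassim, Lelong and Loumrhari (2013) shift the Brownian increments and change the intensities of the Poisson increments. They choose the parameters by minimizing a sample average. Their "full" approach has one parameter per time step and per source of noise, so the number of parameters grows as the grid is refined.

Let $G$ be a standard normal vector in $\mathbb R^d$ and let $\Pi_1,\dots,\Pi_p$ be unit rate Poisson processes. Let $Z$ carry any other randomness, such as the jump sizes. All these objects are independent. For $\lambda\in(0,\infty)^p$ put $N(\lambda)=(\Pi_i(\lambda_i))_{i\le p}$. Given nominal intensities $\mu$, put $N=N(\mu)$ and $X=(G,N,Z)$. The quantity to compute is $\mathcal E=\mathbb E f(X)$. Define
$$h_{\theta,\lambda}=f(G+\theta,N(\lambda),Z)\,e^{-\theta\cdot G-|\theta|^2/2}\prod_{i=1}^p e^{\lambda_i-\mu_i}\Big(\frac{\mu_i}{\lambda_i}\Big)^{N_i(\lambda)},$$
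$$F_{\theta,\lambda}=f(X)^2\,e^{-\theta\cdot G+|\theta|^2/2}\prod_{i=1}^p e^{\lambda_i-\mu_i}\Big(\frac{\mu_i}{\lambda_i}\Big)^{N_i}.$$
A change of variables gives $\mathbb Eh_{\theta,\lambda}=\mathcal E$ and $\mathbb Eh_{\theta,\lambda}^2=\mathbb EF_{\theta,\lambda}=:v(\theta,\lambda)$. Let $v_n$ and $M_n$ be the averages of $F$ and $h$ over $n$ independent copies of $(G,\Pi,Z)$.

Badouraly Kassim et al. minimize $v_n$ and then draw a fresh sample, because Poisson variables have no analogue of the map $G\mapsto G+\theta$. The processes $\Pi_i$ provide a substitute, so one can evaluate $M_n$ at the minimizer of $v_n$ on the same sample. We call this the *recycled* estimator. How many parameters can it afford? Are the intensities really harder to handle than the drifts?

Jourdain and Lelong (2009) introduced the recycled estimator for Gaussian vectors. They proved a central limit theorem in fixed dimension, for payoffs made of a $C^1$ part, a sufficiently Hölder part and, for a single parameter, monotone parts. Kebaier and Lelong (2015) use independent samples, and Badowski (2015, Remark 282) discusses the practical merits of reuse. In sequential schemes (Arouna, 2004; Delyon and Portier, 2018), each draw is independent of the parameter applied to it.

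General results on estimated parameters rest on a Donsker condition (van der Vaart and Wellner, 2007) or on leave-one-out stability of the integrand (Chen, Syrgkanis and Austern, 2022). Neither is available for arbitrary measurable payoffs. A bias of order $p/n$ is known for smooth two-step estimators with many covariates (Cattaneo, Jansson and Ma, 2019). We know of no result on the recycled estimator with a growing number of parameters.

We treat separately *Gaussian importance sampling*, where $\lambda=\mu$, and *Poisson importance sampling*, where $\theta=0$. Section 2 studies the empirical minimizers and states our two assumptions. Section 3 contains the main results.

- For events with probability bounded below and $d=o(n)$, the Gaussian method has error $O_P(\sqrt{d/n})$ (Theorem 3.2). This rate cannot be improved (Theorem 3.3).
- For $p=o(n^{2/3})$, and under the growth and non-degeneracy conditions $(\mathcal A2)$, the Poisson method has a negative shift of exact order $p/n$ (Theorem 3.5).

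Without regularity assumptions on the payoff, it is therefore the Poisson samples that are safer to recycle. Section 4 applies these results to fine time grids.

**Notations.**

- The objects $d,p,\mu,f,Z$ may depend on $n$. A constant $\kappa\ge1$ is fixed. The positive constants $c,C$ depend only on $\kappa$ and on a tolerance $\varepsilon$ when one has been fixed.
- $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell^1$ and maximum norms, and $(e_i)$ is the canonical basis.
- A superscript $j$ refers to the $j$-th sample. $P_n$ is the sample average and $P$ the expectation. Random parameters are inserted after applying $P$.
- We write $u_n=\log v_n$, $\delta_n=\sqrt{d/n}$ and $\rho_n=n^{-1/2}+p/n$.
- The two *halves* of the sample are $\{j\le n/2\}$ and $\{n/2<j\le n\}$. For a half $I$, we write $X^I=(X^j)_{j\in I}$.

## 2 The empirical importance sampling parameters

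### 2.1 The law of the drift

Here $\lambda=\mu$ and $N$ is included in $Z$. We assume

**$(\mathcal A1)$** $f$ is measurable with values in $\{0,1\}$, $\mathcal E\ge1/\kappa$ and $1\le d=o(n)$.

The functions $\log v$ and $u_n$ are equal to $|\theta|^2/2$ plus a convex function, the latter as soon as some $f^j$ equals $1$. Let $\theta_\star$ and $\theta_n$ be their minimizers. For such functions, the distance from a point to the minimizer is at most the norm of the gradient at that point.

**Lemma 2.1.** *Under $(\mathcal A1)$, $|\theta_\star|\le\sqrt\kappa$ and $|\theta_n-\theta_\star|=O_P(\delta_n)$. Moreover, for each fixed $q>0$,*
$$P_ne^{-q\theta_n\cdot G}=O_P(1),\qquad P_n|(\theta_n-\theta_\star)\cdot G|^4=O_P(\delta_n^4).\tag{2.1}$$

*Proof.* We have $|\theta_\star|\le|\mathbb E[fG]|/\mathcal E\le\mathcal E^{-1/2}$. The vector $\bar G=P_n[fG]/P_nf$ is within $O_P(\delta_n)$ of $\mathbb E[fG]/\mathcal E$. By Jensen's inequality,
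$$v_n(\theta)\ge P_nf\cdot e^{|\theta|^2/2-\theta\cdot\bar G},\tag{2.2}$$
so $\inf v_n\ge c$ with probability tending to one. The vector $\nabla v_n(\theta_\star)=P_n[(\theta_\star-G)F_{\theta_\star}]$ is centred, with second moment at most $Cd/n$. Hence $|\theta_n-\theta_\star|=O_P(\delta_n)$.

For (2.1) we use a leave-one-out argument in the manner of Bousquet and Elisseeff (2002). Let $\theta^{(j)}$ minimize $\sum_{k\ne j}F^k_\theta$, with $\theta^{(j)}=0$ if this sum vanishes. It is independent of $G^j$, and its norm is at most that of the analogue of $\bar G$ without sample $j$. Since $\max_j|G^j|/n=O_P(\delta_n)$, all the $|\theta^{(j)}|$ are at most $2\sqrt\kappa$ with probability tending to one. We work on this event and on $\{\inf v_n\ge c\}$.

The variables
$$w_j=e^{-\theta^{(j)}\cdot G^j+|\theta^{(j)}|^2/2}\,\mathbf 1_{\{|\theta^{(j)}|\le2\sqrt\kappa\}}$$
have bounded moments of every order. If $f^j=1$, the optimality of $\theta_n$ and of $\theta^{(j)}$ gives $F^j_{\theta_n}\le F^j_{\theta^{(j)}}$. If $f^j=0$, then $\theta^{(j)}=\theta_n$. In both cases $e^{-\theta_n\cdot G^j}\le w_j$, which proves the first bound in (2.1).

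Next,
$$|\theta_n-\theta^{(j)}|\le|\nabla u_n(\theta^{(j)})|\le C(1+|G^j|)w_j/n.$$
This has two consequences. First, the average over $j$ of $|(\theta_n-\theta^{(j)})\cdot G^j|^4$ is $O_P(\delta_n^8)$. Second, $\sum_j|\theta_n-\theta^{(j)}|^2=O_P(\delta_n^2)$, so $\max_j|\theta^{(j)}-\theta_\star|=O_P(\delta_n)$. Finally, independence gives
$$\mathbb E\big[|(\theta^{(j)}-\theta_\star)\cdot G^j|^4;\ |\theta^{(j)}-\theta_\star|\le R\delta_n\big]\le3R^4\delta_n^4$$
for every $R$. The second bound follows. ∎

We now show that $\theta_n$ stays spread out when half of the sample is known. We use the following case of an inequality of Bobkov and Chistyakov (2014).

**Lemma 2.2.** *If $m$ independent random vectors in $\mathbb R^d$ have densities bounded by $M$, their sum has a density bounded by $(e/m)^{d/2}M$.*

**Proposition 2.3.** *Assume $(\mathcal A1)$ and fix $\varepsilon>0$. There are constants $R,C$ and events $\Omega_n$, of probability at least $1-\varepsilon$ for large $n$, with the following properties. On $\Omega_n$, $\theta_n$ belongs to $B_n=\{|\theta-\theta_\star|<R\delta_n\}$. For each half $I$ and each measurable $\varphi\ge0$,*
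$$\mathbb E\big[\mathbf 1_{\Omega_n}\varphi(X^I,\theta_n)\big]\le(C\sqrt n)^d\int_{B_n}\mathbb E\varphi(X^I,\theta)\,d\theta.\tag{2.3}$$

*Proof.* We use the Kac–Rice method, as Skovgaard (1990) did for minimum contrast estimators. The point $\theta_n$ is a zero of
$$\Psi(\theta)=\sum_jf^j\,T_\theta(G^j),\qquad T_\theta(g)=(\theta-g)e^{-\theta\cdot g}.$$
Because $\Psi(\theta_n)=0$, the derivative of $\Psi$ at $\theta_n$ equals
$$\sum_jf^je^{-\theta_n\cdot G^j}\big(I_d+(\theta_n-G^j)(\theta_n-G^j)^\top\big).$$
This matrix is positive definite. Its trace is $O_P(nd)$ by (2.1) and the Cauchy–Schwarz inequality.

Call $j$ *$\theta$-good* if
$$f^j=1,\qquad|\theta\cdot G^j|<L,\qquad\big|1+|\theta|^2-\theta\cdot G^j\big|>1/L.$$
A centred normal density is bounded by $1$ on $[1/2,\infty)$, whatever its variance. We can therefore choose $L=L(\kappa)$ so that these conditions have probability at least $1/(2\kappa)$ for all $|\theta|\le2\sqrt\kappa$, even with $L-1$ and $2/L$ in place of $L$ and $1/L$. Apply the law of large numbers to the strengthened conditions at $\theta_\star$, and then Lemma 2.1. With probability tending to one, each half contains at least $m=n/(8\kappa)$ indices that are $\theta_n$-good.

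Let $\Omega_n$ be the event that this holds, that $\theta_n\in B_n$, and that the trace above is at most $Rnd$. It has the required probability when $R$ is large. On $\Omega_n$, the Jacobian of $\Psi$ at $\theta_n$ is at most $(Rn)^d$.

Fix $\theta\in B_n$ and let $J(\theta)$ be the set of $\theta$-good indices outside $I$. Condition on $J(\theta)$ and on all the samples outside $J(\theta)$. The vectors $G^j$, $j\in J(\theta)$, are then independent, with densities at most $2\kappa$. On their support, the Jacobian of $T_\theta$ has modulus
$$e^{-d\,\theta\cdot g}\,\big|1+|\theta|^2-\theta\cdot g\big|\ge e^{-Ld}/L.$$
Moreover, $T_\theta$ is at most two-to-one. Indeed, with $s=\theta\cdot(\theta-g)$ we have $\theta\cdot T_\theta(g)=se^{s-|\theta|^2}$, and $s$ together with $T_\theta(g)$ determines $g$. Each $T_\theta(G^j)$ thus has a density at most $C^d$. By Lemma 2.2, if $|J(\theta)|\ge m$, the conditional density of $\Psi(\theta)$ is at most $(C/\sqrt n)^d$.

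Let $\varphi_0\ge0$ be continuous on $\mathbb R^d$, and let $V_t$ be the volume of a ball of radius $t$. On $\Omega_n$, $\Psi$ is a local diffeomorphism at $\theta_n$, and being $\theta$-good is an open condition in $\theta$. Hence
$$\mathbf 1_{\Omega_n}\varphi_0(\theta_n)\le(Rn)^d\liminf_{t\to0}\frac1{V_t}\int_{B_n}\varphi_0(\theta)\mathbf 1_{\{|\Psi(\theta)|\le t,\ |J(\theta)|\ge m\}}\,d\theta.$$
Fix $X^I$ and integrate over the other half, using Fatou's lemma. The conditional law of $\theta_n$, restricted to $\Omega_n$, is then at most $(C\sqrt n)^d$ times Lebesgue measure on $B_n$. This gives (2.3). ∎

A ball of radius $R\delta_n$ has volume at most $(5R/\sqrt n)^d$. Treating $\theta_n$ as independent of $X^I$ therefore costs only a factor $C^d$. Using such a bound to transfer concentration inequalities is the max-information principle of Dwork et al. (2015). Here it applies to a continuous parameter computed without added noise.

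**Corollary 2.4.** *Assume $(\mathcal A1)$. Let $\psi_n(x,\theta)$ be measurable and let $s_n>0$. Suppose that $P_n\psi_n(\cdot,\theta_n)^2=O_P(s_n^2)$ and that, for every $R$,*
$$\sup_{|\theta-\theta_\star|\le R\delta_n}P\psi_n(\cdot,\theta)^2=O(s_n^2).$$
*Then $(P_n-P)\psi_n(\cdot,\theta_n)=O_P(s_n\delta_n)$.*

*Proof.* Fix $\varepsilon$ and a half $I$. For $\theta\in B_n$ put
$$Y_j=\psi_n(X^j,\theta)-P\psi_n(\cdot,\theta),\qquad S(\theta)=\sum_{j\in I}Y_j,\qquad\Sigma(\theta)=\sum_{j\in I}(Y_j^2+\mathbb EY_j^2).$$
For $A$ large, the event $\Omega_n\cap\{\Sigma(\theta_n)>Ans_n^2\}$ has probability at most $\varepsilon$.

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $\mathbb Ee^{tS(\theta)-t^2\Sigma(\theta)/2}\le1$ for all real $t$, as in Bercu and Touati (2008). Thus, for fixed $\theta$,
$$\mathbb P\big(|S(\theta)|>xs_n\sqrt{nd},\ \Sigma(\theta)\le Ans_n^2\big)\le2e^{-x^2d/(2A)}.$$
By (2.3), the same event at $\theta_n$, intersected with $\Omega_n$, has probability at most $2(5CR)^de^{-x^2d/(2A)}$. This is below $\varepsilon$ for some $x$ not depending on $d$. Adding the two halves ends the proof. ∎

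### 2.2 An expansion of the intensities

Now $\theta=0$ and $G$ is included in $Z$. We often omit the argument $Z$. We assume

**$(\mathcal A2)$**

1. $p=o(n^{2/3})$, and $1/(\kappa p)\le\mu_i\le\kappa/p$ for all $i$.
2. $f$ is measurable and $0\le f(k,z)\le e^{\kappa|k|_1}H(z)$, where $H\ge1$ and $\mathbb EH(Z)^8\le\kappa$.
3. $\mathbb P\big(\min\{f(N),f(N+e_i)\}\ge1/\kappa\big)\ge1/\kappa$ for all $i$.

The last condition says that one extra jump does not always cancel the payoff.

We use the coordinates $\ell_i=\log(\lambda_i/\mu_i)$. In them, $\log v$ and $u_n$ are equal to $\sum_i\lambda_i$ plus a convex function, so their Hessians are at least $\operatorname{diag}(\lambda)$.

The letter $\Xi$ denotes a variable of the form $Ce^{C|N|_1}H(Z)^2$, where $C$ may change from line to line. Stein's formula $\mathbb E[N_i\varphi(N)]=\mu_i\mathbb E\varphi(N+e_i)$ gives, for $q\le4$,
$$\mathbb E\Xi^q\le C,\qquad\mathbb E[N_i\Xi^q]\le C/p,\qquad\mathbb E[N_i(N_l-\mathbf 1_{i=l})\Xi^q]\le C/p^2.\tag{2.4}$$

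**Lemma 2.5.** *Under $(\mathcal A2)$, $v$ has a unique minimizer $\ell_\star$. It satisfies $|\ell_\star|_\infty\le C$, and $v_\star=v(\ell_\star)$ lies in $[c,C]$.*

*Proof.* For $\varphi\ge0$, the Cauchy–Schwarz inequality gives
$$(\mathbb E[f\varphi(N)])^2\le\mathbb E[F_\ell\varphi(N)]\ \mathbb E\varphi(N(\lambda)).\tag{2.5}$$
With $\varphi(k)=\mathbf 1_{\{k_i\ge1\}}$, this shows that $v\to\infty$ as $\lambda_i\to0$. With $\varphi(k)=\mathbf 1_{\{|k|_1\le2\kappa^2\}}$, it shows that
$$v(\ell)\,\mathbb P(|N(\lambda)|_1\le2\kappa^2)\ge c.$$
So the minimizer exists, and it is unique by strict convexity. Since $v_\star\le\mathbb Ef^2\le C$, the last display also gives $v_\star\ge c$ and $|\lambda_\star|_1\le C$.

The first order condition is $\mathbb E[N_iF_{\ell_\star}]=v_\star\lambda_{\star i}$. Taking $\varphi(k)=k_i$ in (2.5) gives $\mu_i\mathbb Ef(N+e_i)\le\sqrt{v_\star}\,\lambda_{\star i}$, so $\lambda_{\star i}\ge c\mu_i$. Then $F_{\ell_\star}\le\Xi$, and the first order condition gives $\lambda_{\star i}\le C/p$. ∎

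From now on write $F=F_{\ell_\star}$, and set
$$y_i=\frac{(P_n-P)[N_iF]}{2v_\star\lambda_{\star i}}.$$

**Proposition 2.6.** *Under $(\mathcal A2)$, $v_n$ has a unique minimizer $\ell_n$ with probability tending to one, and*
$$|\ell_n-\ell_\star-y|=O_P(\sqrt p\,\rho_n),\qquad|\ell_n-\ell_\star|=O_P(p/\sqrt n),\qquad|\ell_n-\ell_\star|_\infty=o_P(1).$$

*Proof.* Write $y=P_n\mathbf b$, where the vector $\mathbf b$ is centred and $|\mathbf b|\le p\,\Xi$. By (2.4) and the inequality $(\sum_l|t_l|N_l)^2\le|N|_1\sum_lt_l^2N_l$,
$$n\,\mathbb E(t\cdot y)^2=\mathbb E(t\cdot\mathbf b)^2\le Cp|t|^2.\tag{2.6}$$
Also by (2.4), both $y_i$ and $p(P_n-P)[N_i\Xi]$ have fourth moments at most $C(p/n)^2$. Let $y^2=(y_i^2)_i$. As $p^3=o(n^2)$, we obtain
$$|y|=O_P\Big(\frac p{\sqrt n}\Big),\quad|y^2|=O_P\Big(\frac{p^{3/2}}n\Big),\quad|y|_\infty=o_P(1),\quad\max_iP_n[N_i\Xi]=O_P\Big(\frac1p\Big).\tag{2.7}$$

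We estimate the gradient
$$\partial_iu_n(\ell_\star+y)=\lambda_{\star i}e^{y_i}-\frac{P_n[N_iFe^{-y\cdot N}]}{P_n[Fe^{-y\cdot N}]}.$$
Note that $P_n[N_iF]=v_\star\lambda_{\star i}(1+2y_i)$. For $|y|_\infty\le1$ and $k\in\mathbb N^p$,
$$|e^{-y\cdot k}-1+y\cdot k|\le e^{2|k|_1}\sum_lk_ly_l^2.$$
With $k=N$, (2.6) and (2.7) show that the denominator is $v_\star+O_P(\rho_n)$. With $k=N-e_i$, the numerator is
$$e^{-y_i}\big\{v_\star\lambda_{\star i}(1+2y_i)-(\Gamma y)_i+O((\Gamma'y^2)_i)\big\}.$$
Here $\Gamma_{il}=P_n[FN_i(N_l-\mathbf 1_{i=l})]$, and $\Gamma'$ is defined in the same way with $\Xi$ in place of $F$. We bound three terms.

- The matrix $\Gamma'$ is symmetric, with nonnegative entries and largest row sum $O_P(1/p)$. Hence $|\Gamma'y^2|=O_P(\sqrt p/n)$.
- The entries of $\mathbb E\Gamma$ lie in $[0,C/p^2]$. Hence $|(\mathbb E\Gamma)y|=O_P(1/\sqrt{np})$ by (2.6).
- The $i$-th row of $\Gamma-\mathbb E\Gamma$ is $P_n\mathbf a$, where $\mathbf a$ is centred and $|\mathbf a|\le(N_i+1/p)\Xi$. Separating the diagonal and off-diagonal terms, and using (2.4) and (2.6),
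$$\mathbb E(P_n\mathbf a\cdot P_n\mathbf b)^2\le\frac{2(\mathbb E\,\mathbf a\cdot\mathbf b)^2}{n^2}+\frac{2\,\mathbb E(\mathbf a\cdot\mathbf b)^2}{n^3}+\frac{4\,\mathbb E(\mathbf a^1\cdot\mathbf b^2)^2}{n^2}\le\frac C{n^2}.$$
Hence $|(\Gamma-\mathbb E\Gamma)y|=O_P(\sqrt p/n)$.

Since $e^t-e^{-t}(1+2t)=O(t^2)$, we conclude that $|\nabla u_n(\ell_\star+y)|=O_P(\rho_n/\sqrt p)$.

On the cube $|\ell-\ell_\star|_\infty\le1$, the Hessian of $u_n$ is at least $(c/p)I_p$. As $\sqrt p\,\rho_n\to0$, the ball of centre $\ell_\star+y$ and radius $R\sqrt p\,\rho_n$ lies in this cube with probability tending to one. If $R$ is large, then with probability close to one $u_n$ is larger on the boundary of the ball than at its centre. The ball then contains the minimizer. This proves the first estimate, and the other two follow from (2.7). ∎

## 3 Monte Carlo with a recycled sample

**Algorithm 3.1.** Draw $X^1,\dots,X^n$, and apply one of the following two methods.

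- *Gaussian method.* Compute $\theta_n$, replace each $G^j$ by $G^j+\theta_n$, and return $M_n(\theta_n)$.
- *Poisson method.* Compute $\lambda_n=(\mu_ie^{\ell_{n,i}})_i$. If $\lambda_{n,i}\le\mu_i$, keep each of the $N_i^j$ jumps independently with probability $\lambda_{n,i}/\mu_i$. Otherwise, add an independent Poisson number of jumps with mean $\lambda_{n,i}-\mu_i$. This simulates $N^j(\lambda_n)$ given $N^j$. Return $M_n(\lambda_n)$.

If the minimizer does not exist, the nominal parameter is used.

### 3.1 Worst case error of the Gaussian method

**Theorem 3.2.** *Under $(\mathcal A1)$, $M_n(\theta_n)-\mathcal E=O_P(\sqrt{d/n})$.*

*Proof.* We have $Ph_\theta=\mathcal E$ and $h_\theta^2\le e^{-2\theta\cdot G}$. By Lemma 2.1, Corollary 2.4 applies with $\psi_n=h$ and $s_n=1$. ∎

Since $f$ may vary with $n$, the bound is uniform over all events of probability at least $1/\kappa$. It cannot be deduced from a bound that is uniform in $\theta$. To see this, let $E\subset\mathbb R$ be open and dense, with Gaussian measure $1/2$. The values of $\theta$ that send every $G^j+\theta$ into $E$ are dense, and $M_n(\theta)$ is close to $1$ for those near $\theta_\star$.

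The rate is optimal, even for a single event. Let $\xi=(\xi_i)_{i\ge1}$ be independent standard normal variables, and let $Y$ be an independent real variable with a continuous law. At stage $n$ we take $G=(\xi_1,\dots,\xi_{d_n})$ and put the other variables in $Z$.

**Theorem 3.3.** *Let $d_n\to\infty$ with $d_n=o(n)$, and let $\varepsilon_n\to0$. There is an event in $\sigma(\xi,Y)$, of probability $1/2$ and not depending on $n$, such that along a subsequence*
$$\mathbb P\Big(|M_n(\theta_n)-\mathcal E|\ge\varepsilon_n\sqrt{d_n/n}\Big)\longrightarrow1.$$
*In particular, for $\varepsilon_n=d_n^{-1/4}$, the sequence $\sqrt n(M_n(\theta_n)-\mathcal E)$ is not tight.*

*Proof.* The event is made of thin spherical shells with a random phase. The first stage only sees a fair coin, but the shifted payoff detects $\theta_n\cdot G$.

*Construction.* Let $a_k=2^{-12^k}$. From $Y$, build two independent variables $U$ and $K$. The variable $U$ is uniform on $[0,2\pi)$. The variable $K$ satisfies $\mathbb P(K=k)=a_k$ for $k\ge1$, with the remaining mass at $0$. For integers $n_1<n_2<\cdots$ to be chosen, let $\phi_0=0$ and
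$$\phi_k(\xi)=\sqrt{n_k}\,\xi_1+\frac{\omega_k}2\sum_{i\le d_{n_k}}\xi_i^2,\qquad\omega_k=\frac{a_k^4}{\delta_{n_k}},\qquad f=\mathbf 1_{\{\cos(U+\phi_K(\xi))>0\}}.$$
Put $\Delta_\theta=\phi_K(\xi+\theta)-\phi_K(\xi)$, where $\theta$ is padded with zeros. For $|\theta|\le1$ we have $|\Delta_\theta|\mathbf 1_{\{K<k\}}\le|\theta|\Lambda_k$, with a square integrable variable $\Lambda_k\ge1$ determined by $n_1,\dots,n_{k-1}$. Choose $n_k$ so large that, at $n=n_k$,
$$\max\{\varepsilon_n,\ d_n^{-1/2},\ \|\Lambda_k\|_{L^2}\,\delta_n\}\le a_k^6.\tag{3.1}$$
Below, $n=n_k$, $a=a_k$ and $\omega=\omega_k$. By (3.1), $n^{-1/2}\le a^6\delta_n$.

*The first stage.* The phase $U+\phi_K(\xi)$ is uniform modulo $2\pi$ and independent of $(\xi,K)$. So $f=f(X)$ is a fair coin independent of $(\xi,K)$. Thus $v(\theta)=e^{|\theta|^2}/2$ and $\theta_\star=0$. The vector $\theta_n$ is a function of the pairs $(G^j,f^j)$, and its law is rotation invariant.

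Applying (2.3) to the indicator of $\{|\theta|\le t\delta_n\}$ with $t$ small shows that $\delta_n/|\theta_n|=O_P(1)$. Hence $|\theta_n|/\delta_n$ is tight in $(0,\infty)$.

On $\{K=k\}$ we have
$$\Delta_\theta=s_\theta+\omega\,\theta\cdot G,\qquad s_\theta=\sqrt n\,\theta_1+\omega|\theta|^2/2.$$
Here $\omega|\theta_n|^2\to0$ in probability. By rotation invariance, $s_{\theta_n}$ is therefore tight, and its limit laws are mixtures of nondegenerate normal laws. So $\operatorname{dist}(s_{\theta_n},\pi\mathbb Z)\ge a^2$ with probability tending to one.

*Linearization.* Let $\tau$ be the $2\pi$-periodic function equal to $1-2|s|/\pi$ on $[-\pi,\pi]$. With $Q_\theta=e^{-\theta\cdot G-|\theta|^2/2}$,
$$\bar h_\theta:=\mathbb E[h_\theta\mid\xi,K,f]=Q_\theta\big[\tfrac12+(f-\tfrac12)\tau(\Delta_\theta)\big].$$
Given all the triples $(\xi^j,K^j,f^j)$, the parameter $\theta_n$ is fixed and the variables $h^j_{\theta_n}$ are independent. By Chebyshev's inequality and (2.1),
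$$M_n(\theta_n)=P_n\bar h_{\theta_n}+O_P(n^{-1/2}).$$

When $\operatorname{dist}(s_\theta,\pi\mathbb Z)\ge a^2$, define
$$\tilde h_\theta=\tfrac12+(f-\tfrac12)\Big[\mathbf 1_{\{K\ne k\}}+\mathbf 1_{\{K=k\}}\big(\tau(s_\theta)+\tau'(s_\theta)\,\omega\,\theta\cdot G\big)\Big]$$
and $\psi_n=\bar h_\theta-\tilde h_\theta$. For the other values of $\theta$, put $\psi_n=0$. Then $P\psi_n=0$.

At distance at least $a^2$ from $\pi\mathbb Z$, we have $|\tau(s+t)-\tau(s)-\tau'(s)t|\le2t^2/a^2$. So, for $|\theta|\le1$,
$$|\psi_n|\le|Q_\theta-1|+\mathbf 1_{\{K>k\}}+|\theta|\Lambda_k+a^{-2}\omega^2(\theta\cdot G)^2.$$
Moreover, $|Q_\theta-1|\le(|\theta\cdot G|+|\theta|^2)(1+Q_\theta)$ and $\mathbb P(K>k)\le2a^{12}$. By (2.1) and (3.1), Corollary 2.4 applies with $s_n=a^6$. It gives
$$M_n(\theta_n)-\tfrac12=\tau'(s_{\theta_n})\,\omega\,\theta_n\cdot P_n\big[(f-\tfrac12)\mathbf 1_{\{K=k\}}G\big]+O_P(a^6\delta_n).$$

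*The main term.* The $K^j$ are independent of the pairs $(G^j,f^j)$. Replacing $\mathbf 1_{\{K=k\}}$ by $a$ therefore costs $O_P(\omega\delta_n/\sqrt n)=O_P(n^{-1/2})$. Given the $f^j$, the vectors $G^j$ with $f^j=0$ are standard normal and independent of $\theta_n$. So $\omega\,\theta_n\cdot P_n[(1-f)G]=O_P(n^{-1/2})$. Since $|\tau'|=2/\pi$,
$$|M_n(\theta_n)-\tfrac12|=\frac{a\omega}\pi\,\big|\theta_n\cdot P_n[fG]\big|+O_P(a^6\delta_n).$$
Finally, $v_n(\theta_n)\le v_n(0)$ and (2.2) give $\theta_n\cdot P_n[fG]\ge|\theta_n|^2P_nf/2$. The main term is thus at least
$$\frac{P_nf}{2\pi}\Big(\frac{|\theta_n|}{\delta_n}\Big)^2a^5\delta_n.$$
Hence $|M_n(\theta_n)-\frac12|/(a^6\delta_n)\to\infty$ in probability. As $\varepsilon_n\le a^6$, the theorem follows. ∎

For this event $v(\theta_n)\to v(\theta_\star)$ in probability. With a fresh second sample, Lyapunov's theorem would give the optimal central limit theorem. The failure is caused by recycling alone.

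### 3.2 Bias and central limit theorem for the Poisson method

The map $\ell\mapsto h_\ell$ is discontinuous, but $\ell_n$ depends only on the $X^j$. The key observation is that
$$\bar h_\ell(N,Z)=\mathbb E[h_\ell\mid N,Z]$$
is Lipschitz in $\ell$, however irregular the payoff. With $r_i=e^{\ell_i}$, define
$$D_i^+(\ell)=\mu_i\bar h_\ell(N+e_i)-N_i\bar h_\ell(N),\qquad D_i^-(\ell)=\lambda_i\bar h_\ell(N)-r_iN_i\bar h_\ell(N-e_i).$$
Both variables are centred, by Stein's formula.

**Lemma 3.4.** *Assume $(\mathcal A2)$. The function $\bar h_\ell$ is continuous in $\ell$, and $\partial_i\bar h_\ell=D_i^\pm(\ell)$ when $\pm\ell_i>0$. For $\ell=\ell_\star+x$ with $|x|_\infty\le1$,*
$$|D_i^\pm(\ell)|\le(N_i+\tfrac1p)\Xi,\qquad|D_i^\pm(\ell)-D_i^\pm(\ell_\star)|\le(N_i+\tfrac1p)\Xi\,|x|_\infty,\tag{3.2}$$
$$\mathbb E[(h_\ell-h_{\ell_\star})^2\mid X]\le\Xi\,|x|_\infty^{1/2}.\tag{3.3}$$

*Proof.* The conditional law described in Algorithm 3.1 gives $\bar h_\ell(k)=\sum_mf(m)\prod_iq_i(k_i,m_i)$, where
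$$q_i(k,m)=\begin{cases}e^{\lambda_i-\mu_i}\dbinom km(1-r_i)^{k-m}\,\mathbf 1_{\{m\le k\}}&\text{if }r_i\le1,\\[2ex]r_i^{-k}\,\dfrac{(\mu_i(1-1/r_i))^{m-k}}{(m-k)!}\,\mathbf 1_{\{m\ge k\}}&\text{if }r_i\ge1.\end{cases}\tag{3.4}$$
The two expressions agree at $r_i=1$. Their derivatives in $\ell_i$ are, respectively,
$$\lambda_iq_i(k,m)-r_ik\,q_i(k-1,m)\qquad\text{and}\qquad\mu_iq_i(k+1,m)-k\,q_i(k,m).$$
The growth condition allows termwise differentiation, which gives the formula for $\partial_i\bar h_\ell$.

On the cube $|x|_\infty\le1$ we have $h_\ell\le CHe^{C|N(\lambda)|_1}$. For $t\ge0$,
$$\mathbb E[e^{t|N(\lambda)|_1}\mid X]\le\exp(t|N|_1+Ce^t).$$
Hence $\bar h_\ell\le\Xi$, which gives the first bound in (3.2). Summing that bound over $i$ gives $|\bar h_\ell-\bar h_{\ell_\star}|\le\Xi|x|_\infty$, and the second bound follows.

Given $X$, the probability that $N(\lambda)\ne N(\lambda_\star)$ is at most
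$$\sum_i(1+N_i/\mu_i)|\lambda_i-\lambda_{\star i}|\le C(1+|N|_1)|x|_\infty.$$
When the two vectors coincide, $|h_\ell-h_{\ell_\star}|\le CHe^{C|N(\lambda)|_1}|x|_\infty$. The Cauchy–Schwarz inequality now gives (3.3). ∎

In the rest of this section, $\bar h$, $D_i^\pm$ and $r_i$ are evaluated at $\ell_\star$ unless an argument is shown. Let $\Phi$ be the standard normal distribution function, and put $\alpha_i=\Phi\big(\ell_{\star i}/\sqrt{\operatorname{Var}y_i}\big)$. This number approximates the probability that the $i$-th intensity is increased. Define
$$\beta_n=\frac1{2v_\star p}\sum_{i=1}^p\mathbb E\Big[F(N+e_i)\Big(\frac{\alpha_i}{r_i}\,\bar h(N+e_i)+(1-\alpha_i)\,\bar h(N)\Big)\Big].\tag{3.5}$$
For example, $\beta_n=1/2$ when $f\equiv1$.

**Theorem 3.5.** *Under $(\mathcal A2)$, we have $c\le\beta_n\le C$ and*
$$M_n(\lambda_n)=M_n(\lambda_\star)-\beta_n\,\frac pn+o_P\Big(\frac1{\sqrt n}+\frac pn\Big).$$

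*Proof.* The upper bound on $\beta_n$ follows from (2.4). Keeping only the term $m=k$ in (3.4) gives $\bar h(k)\ge c^{1+|k|_1}f(k)$. Also $F(k)\ge c^{1+|k|_1}f(k)^2$. The lower bound then follows from the third condition in $(\mathcal A2)$, since $\mathbb P(|N|_1>2\kappa^2)\le1/(2\kappa)$.

*Averaging the coupling.* Put $x_n=\ell_n-\ell_\star$. Given the $X^j$, the parameter $\ell_n$ is fixed and the processes $\Pi^j$ are independent. By (3.3), Proposition 2.6 and Chebyshev's inequality,
$$M_n(\lambda_n)-M_n(\lambda_\star)=P_n(\bar h_{\ell_n}-\bar h)+o_P(n^{-1/2}).\tag{3.6}$$

*Piecewise linearization.* Let $\varphi_i^+(t)=(\ell_{\star i}+t)_+-(\ell_{\star i})_+$ and $\varphi_i^-(t)=t-\varphi_i^+(t)$. Define
$$\mathcal T_x=\sum_{i,\pm}\varphi_i^\pm(x_i)D_i^\pm,\qquad\mathcal R_x=\bar h_{\ell_\star+x}-\bar h-\mathcal T_x.$$
The variable $\mathcal R_x$ is centred, and $\mathcal R_0=0$. Choose $\eta_n\to0$ such that $\mathbb P(|x_n|_\infty>\eta_n)\to0$, and let
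$$\mathcal K=\{x:\ |x|_\infty\le\eta_n,\ |x|\le Rp/\sqrt n\}.$$
By Lemma 3.4, $|\partial_i\mathcal R_x|\le\eta_n(N_i+1/p)\Xi$ whenever $|x|_\infty\le\eta_n$ and $\ell_{\star i}+x_i\ne0$. So, for $x,x'\in\mathcal K$,
$$(\mathcal R_x-\mathcal R_{x'})^2\le\eta_n^2\,\Xi^2\sum_i(N_i+\tfrac1p)(x_i-x_i')^2.$$

We use Gaussian symmetrization and then the Sudakov–Fernique inequality (see Ledoux and Talagrand, 1991). The latter states that, of two centred Gaussian processes, the one with larger $L^2$ increments has the larger expected supremum. This way of handling vector parameters follows Bartlett and Mendelson (2002). With independent standard normal variables $\gamma_j$ and $\gamma_{ji}$,
$$\begin{aligned}\mathbb E\sup_{\mathcal K}|P_n\mathcal R_x|&\le\frac Cn\,\mathbb E\sup_{\mathcal K}\sum_j\gamma_j\mathcal R_x^j\\&\le\frac{C\eta_n}n\,\mathbb E\sup_{\mathcal K}\sum_{i,j}\gamma_{ji}\,\Xi^j\sqrt{N_i^j+\tfrac1p}\ x_i\le CR\,\eta_n\frac pn.\end{aligned}$$
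By Proposition 2.6, it follows that $P_n\mathcal R_{x_n}=o_P(p/n)$.

Next, $\sum_{i,\pm}\mathbb E(P_nD_i^\pm)^2\le C/n$ by (3.2), and the functions $\varphi_i^\pm$ are $1$-Lipschitz. Therefore
$$|P_n\mathcal T_{x_n}-P_n\mathcal T_y|\le|x_n-y|\,O_P(n^{-1/2})=o_P(\rho_n).$$
In view of (3.6), it remains to show that $P_n\mathcal T_y=-\beta_np/n+o_P(\rho_n)$.

*A law of large numbers over the coordinates.* Let
$$A_i=(A_i^0,A_i^+,A_i^-)=\big(\sqrt{n/p}\;y_i,\ \sqrt{np}\,P_nD_i^+,\ \sqrt{np}\,P_nD_i^-\big).$$
Then $P_n\mathcal T_y=n^{-1}\sum_i\zeta_i$, where
$$\zeta_i=\sum_\pm\tilde\varphi_i^\pm(A_i^0)A_i^\pm,\qquad\tilde\varphi_i^\pm(t)=\sqrt{n/p}\ \varphi_i^\pm\big(t\sqrt{p/n}\big).$$
The functions $\tilde\varphi_i^\pm$ are $1$-Lipschitz and vanish at $0$.

Each $A_i$ is $n^{-1/2}$ times a sum of $n$ i.i.d. centred vectors, bounded in norm by $\sqrt p\,(N_i+1/p)\Xi$. By (2.4), these vectors have second moments at most $C$ and fourth moments at most $Cp=o(n)$. Thus Lyapunov's condition holds, $\mathbb E|A_i|^4\le C$ and $\mathbb E\zeta_i^2\le C$. For $i\ne l$, the covariances between $A_i$ and $A_l$ are $O(1/p)$.

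If $p$ is bounded, both $P_n\mathcal T_y$ and $\beta_np/n$ are $O_P(1/n)$, and we are done. By passing to subsequences, we may therefore assume that $p\to\infty$.

Take any sequence of pairs $i\ne l$. Extract a subsequence along which the covariance matrices converge and the functions $\tilde\varphi_i^\pm,\tilde\varphi_l^\pm$ converge locally uniformly. Along it, $A_i$ and $A_l$ converge jointly in law to independent Gaussian vectors. As the sequence of pairs was arbitrary, the following two statements hold uniformly in $i\ne l$.

- For each fixed truncation level, the truncations of $\zeta_i$ and $\zeta_l$ have covariance $o(1)$. Together with $\mathbb E\zeta_i^2\le C$, this gives $p^{-1}\sum_i(\zeta_i-\mathbb E\zeta_i)\to0$ in probability.
- By uniform integrability, $\mathbb E\zeta_i$ changes by $o(1)$ when $A_i$ is replaced by a centred Gaussian vector with the same covariance.

For this Gaussian vector, integration by parts gives the value
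$$\alpha_i\operatorname{Cov}(A_i^0,A_i^+)+(1-\alpha_i)\operatorname{Cov}(A_i^0,A_i^-).$$
We have $\operatorname{Cov}(A_i^0,A_i^\pm)=\mathbb E[N_iFD_i^\pm]/(2v_\star\lambda_{\star i})$. Stein's formula and (2.4) give
$$\mathbb E[N_iFD_i^+]=-\mu_i\,\mathbb E[F(N+e_i)\bar h(N+e_i)]+O(p^{-2}),$$
$$\mathbb E[N_iFD_i^-]=-\lambda_{\star i}\,\mathbb E[F(N+e_i)\bar h(N)]+O(p^{-2}).$$
Hence $p^{-1}\sum_i\mathbb E\zeta_i=-\beta_n+o(1)$, which ends the proof. ∎

**Corollary 3.6.** *Assume $(\mathcal A2)$ and $v_\star-\mathcal E^2\to\sigma^2$. Then $\sqrt n(M_n(\lambda_n)-\mathcal E)$ converges in law to $\mathcal N(0,\sigma^2)$ if and only if $p=o(\sqrt n)$. If $\beta_np/\sqrt n\to b<\infty$, it converges in law to $\mathcal N(-b,\sigma^2)$.*

*Proof.* Since $\mathbb Eh_{\ell_\star}^4\le C$, Lyapunov's theorem shows that $\sqrt n(M_n(\lambda_\star)-\mathcal E)$ converges in law to $\mathcal N(0,\sigma^2)$. Apply Theorem 3.5 along subsequences on which $\beta_np/\sqrt n$ converges in $[0,\infty]$. ∎

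## 4 Application to jump diffusions on fine grids

Consider the Merton model
$$S_t=S_0\exp\Big(mt+\varsigma W_t+\sum_{k\le\mathsf N_t}Y_k\Big).$$
Here $\varsigma>0$, $W$ is a Brownian motion, $\mathsf N$ is a Poisson process of rate $\nu>0$, and the $Y_k$ are i.i.d. nondegenerate normal variables. On a regular grid of $[0,T]$ with $J$ steps, the full approach has $d=J$ drifts or $p=J$ intensities, with $\mu_i=\nu T/J$.

**Poisson importance sampling.** The Asian call $(J^{-1}\sum_jS_{t_j}-K)_+$ satisfies $(\mathcal A2)$ when $J=o(n^{2/3})$. For the growth condition, take
$$H=1+S_0\exp\Big(|m|T+\varsigma\sup_{t\le T}|W_t|+\sup_{l\ge0}\sum_{k\le l}(|Y_k|-\kappa)\Big).$$
The exponential of the last supremum has eighth moment at most $\sum_{l\ge0}(e^{-8\kappa}\mathbb Ee^{8|Y_1|})^l$. This is at most $2$ when $\kappa$ is large.

For the non-degeneracy condition, consider the event that there is no jump, that $|Y_1|\le1$, and that $W$ stays above a large fixed level on $[T/2,T]$. Its probability is positive and does not depend on $J$. On this event the payoff is at least $1$, with or without one extra jump.

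In the range $J=o(n^{2/3})$, recycling therefore lowers the estimated price by a term of exact order $J/n$. This term is negligible at the Monte Carlo scale exactly when $J=o(\sqrt n)$.

**Gaussian importance sampling.** Theorem 3.2 gives the error $O_P(\sqrt{J/n})$ when $J=o(n)$, for every digital option whose exercise probability is bounded below. No condition on the exercise region is needed.

On dyadic grids, the normalized increments of $W$ are an orthogonal transform of its first $J$ Haar coefficients, and the estimator is invariant under such a transform. Theorem 3.3 applies with these coefficients as $\xi$ and with $Y=Y_1$. However slowly the grid is refined, there is an event depending on $(W,Y_1)$ for which the recycled estimator loses the rate $n^{-1/2}$.

## 5 Conclusion

Recycling the sample has a different cost for the two kinds of parameters. For events with probability bounded below, tuning $d=o(n)$ drifts multiplies the worst case error by $\sqrt d$. For intensities, thinning and superposition make the conditional mean of the estimator Lipschitz in the parameter. Under $(\mathcal A2)$, the only cost is then a negative shift of order $p/n$, and $o(\sqrt n)$ intensities can be tuned with no asymptotic loss.

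The Gaussian lower bound uses a rapidly oscillating event, and we do not claim that standard payoffs attain it. The Poisson shift, in contrast, is present for every payoff satisfying $(\mathcal A2)$. We have not treated the joint optimization of drifts and intensities, rare events, or values of $p$ of order $n^{2/3}$ and beyond.
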